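\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cl}{\operatorname{cl}}

\title{Optimal Dynamic Pricing for Gross-Substitutes Buyers with Cap Two\\
and Multi-Demand Buyers with Any Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen-Addad \emph{et al.} [EC'16] asked whether every gross-substitutes market admits an \emph{optimal dynamic pricing}: item prices, updated between arrivals, that yield optimal welfare for every arrival order and every way of breaking ties. Berger, Eden and Feldman [WINE'20] gave such prices for up to three multi-demand buyers. Later work reached four multi-demand buyers, and any number of multi-demand buyers with cap at most three.

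We show that an optimal dynamic pricing exists for any number of buyers, provided that each buyer either has an \emph{arbitrary} gross-substitutes valuation with cap two, or has a multi-demand valuation with an arbitrary cap. The two kinds may be mixed, and the prices are computed in polynomial time with value queries. Combined with the maximal domain theorem of Berger \emph{et al.}, this shows that among valuations with cap two, gross substitutes is the largest class that contains the unit-demand valuations and guarantees an optimal dynamic pricing. The question for general gross-substitutes valuations with larger caps remains open.
\end{abstract}

\section{Introduction}

A seller has $m$ indivisible items and faces $n$ buyers whose valuations she knows. She posts a price for each item. The buyers come one at a time, in an order she cannot predict, and each leaves with a utility-maximizing bundle of the items still available. The seller would like the final allocation to maximize social welfare.

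If the valuations are gross substitutes, then the market has Walrasian prices \cite{KC82}, at which every buyer demands her bundle in an optimal allocation. But a buyer may demand other bundles too, and taking one of those can destroy optimality \cite{CEFF16,HMRRV16}. Cohen-Addad, Eden, Feldman and Fiat \cite{CEFF16} therefore let the seller revise the prices after each purchase, without knowing who comes next. They showed that such \emph{dynamic pricing} attains optimal welfare for unit-demand buyers, and raised the following question.
\begin{quote}
\emph{Can every gross-substitutes market be priced optimally in this way?}
\end{quote}

Berger, Eden and Feldman \cite{BEF20} made progress from both sides. Their main positive result is a polynomial-time optimal dynamic pricing for up to three \emph{multi-demand} buyers. Such a buyer has a cap $k$, and she values a bundle by adding up the values of its $k$ best items. They also showed that one cannot hope to go past gross substitutes.

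\begin{theorem}[Maximal Domain Theorem \cite{BEF20}]\label{thm:BEF}
For every valuation that is not gross substitutes, there is a market consisting of this valuation and some unit-demand valuations that has no optimal dynamic pricing.
\end{theorem}

The positive result has since been extended to four multi-demand buyers, and to any number of multi-demand buyers with caps at most three \cite{BBS23,PX22}. For heterogeneous items and valuations that are not multi-demand, the results we are aware of require either a unique optimal allocation \cite{CEFF16} or a market with two buyers \cite{BKK21}.

\subsection{Our Results and Techniques}

A valuation has \emph{cap two} if every bundle is worth as much as its best subset of at most two items. Gross-substitutes valuations with cap two need not be additive on pairs, as multi-demand valuations with cap two are. One example is a firm with two different positions and an arbitrary value for each candidate in each position. Another is a buyer who sorts the items into categories of her own, and wants two items from different categories.

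\begin{theorem}\label{thm:main}
Consider a market with any number of buyers, in which each valuation is either gross substitutes with cap two, or multi-demand with an arbitrary cap. Then the market admits an optimal dynamic pricing. The prices can be computed in time polynomial in $n$ and $m$ using value queries, and each buyer demands exactly one bundle at these prices.
\end{theorem}

No assumption is made on the number of optimal allocations, or on how total demand compares with supply. Thus Theorem~\ref{thm:main} contains the multi-demand results of \cite{BEF20,BBS23,PX22}. It also answers the question of Cohen-Addad \emph{et al.} for cap two, where it matches Theorem~\ref{thm:BEF} exactly.

\begin{corollary}\label{cor:frontier}
Let $\mathcal{C}$ be a class of valuations with cap two that contains all unit-demand valuations. Every market with valuations from $\mathcal{C}$ admits an optimal dynamic pricing if and only if every valuation in $\mathcal{C}$ is gross substitutes.
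\end{corollary}

\subsubsection*{Techniques.}
We begin as in \cite{BKK21,BBS23,PX22}: we take Walrasian prices and perturb them according to an ordering of the items. Each buyer then breaks her ties greedily along the ordering. The task is to find one ordering under which every buyer's greedy choice extends to an optimal allocation.

A choice fails to extend when it takes too much from a set that the other buyers need. We single out certain closed sets of this kind, the buyer's \emph{bottlenecks}. Suppose that some item she can use lies in all her bottlenecks; we call it an \emph{anchor}. We may then reserve the anchor for her, lower her demand by one, and solve the smaller market. When her demand is restored she takes one more item, over which we have no control. This is harmless, since giving the anchor back makes room in every bottleneck.

Anchors turn out to be enough for multi-demand buyers. They are not enough for cap two, as our running example shows.

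\vspace{0.1in}
\noindent\textbf{[Running Example]}
There are six items $a,\ldots,f$ and three buyers. Each buyer has two pairs of items, and gains $1$ for each pair from which she gets an item:
\[
\text{buyer 1: }\{a,b\},\{d,e\};\qquad
\text{buyer 2: }\{b,c\},\{e,f\};\qquad
\text{buyer 3: }\{c,d\},\{f,a\}.
\]
The optimal welfare is $6$, and the uniform price $1/2$ is Walrasian. Buyer 1 must not take two items from $\{b,c,d\}$, nor two items from $\{e,f,a\}$. These sets are her bottlenecks. They are disjoint, so she has no anchor, and by symmetry neither do the others.
\vspace{0.1in}

Two more ideas overcome this. First, a buyer with cap two and exactly two bottlenecks can be removed altogether. After ordering the items for the others, we \emph{slide} one bottleneck toward the end of the ordering until her choice is repaired, and no other choice changes on the way. Second, if all buyers with cap two have at least three bottlenecks, then there is a region of the market in which only multi-demand buyers are forced to buy. An uncrossing argument finds an anchor inside this region. Hence some reduction always applies.

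\vspace{0.1in}
\noindent\textbf{Open problems.}
We do not settle the question for all gross-substitutes markets, and our proof does not cover general gross-substitutes valuations with cap three. The sliding step needs a choice that fills two disjoint bottlenecks at once. A buyer with cap three may have two disjoint bottlenecks with room for two items each, and then there is no such choice.

\subsection{Related Work}

The closest works are the following. B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi \cite{BBS23} use a dual solution to reduce multi-demand pricing to finding an \emph{adequate ordering}, a term we adopt. They solve the bi-demand case by uncrossing sets that are nearly tight in Hall's condition. Pashkovich and Xie \cite{PX22} obtain a similar reduction through ``rough'' and ``fine'' prices. They handle multi-demand markets with four buyers, with caps at most three, or with at most two optimal allocations, by inductions that remove items from the market. B\'erczi, Kakimura and Kobayashi \cite{BKK21} study a conjecture of D\"utting and V\'egh on two buyers with matroid rank valuations. They prove it when one matroid is a simple partition matroid or both are strongly base orderable, and they reduce a gross-substitutes variant to the unweighted problem.

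The reduction to orderings, the use of uncrossing, and induction on items thus come from these papers. Our dummy good plays the role of the imaginary items of \cite{BEF20}. The new ingredients are the anchor and sliding reductions, and the proof that one of the reductions is always available.

Other work concerns static prices \cite{FGL15}, identical items \cite{EFRS20}, and envy-free dynamic prices in unit-demand markets \cite{BCGG25}.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be a set of $m$ items. Each buyer $i\in\{1,\ldots,n\}$ has a monotone valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. An \emph{allocation} gives the buyers disjoint bundles, and it is \emph{optimal} if it maximizes the sum of their values. For a vector $x$ and a set $X$ we write $x(X)=\sum_{e\in X}x(e)$, and $\chi_e$ is the unit vector of $e$. At prices $\mathbf{p}\in\mathbb{R}^M_{\ge 0}$, the \emph{utility} of a bundle $S$ is $v_i(S)-\sum_{e\in S}p_e$. The bundles of maximum utility are \emph{demanded}, and they form the family $D_{\mathbf{p}}(v_i)$.

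\vspace{0.1in}
\noindent\textbf{Dynamic Pricing.}
We use the one-round formulation of \cite{BEF20}.

\begin{definition}\label{def:dp}
Prices $\mathbf{p}\in\mathbb{R}^M_{\ge0}$ are an \emph{optimal dynamic pricing} if, for each buyer $i$ and each $S\in D_{\mathbf{p}}(v_i)$, some optimal allocation gives $S$ to $i$.
\end{definition}

The markets of Theorem~\ref{thm:main} are closed under deleting buyers and items. Hence such prices can be recomputed before each arrival, and by induction the final allocation is optimal.

\vspace{0.1in}
\noindent\textbf{Valuation Classes.}
A valuation $v$ is \emph{multi-demand} with cap $k\ge1$ if
$v(S)=\max\{\sum_{e\in T}v(\{e\}) : T\subseteq S,\ |T|\le k\}$ for all $S$. The case $k=1$ is \emph{unit-demand}. A valuation has \emph{cap two} if $v(S)=\max\{v(T):T\subseteq S,\ |T|\le2\}$ for all $S$. It is \emph{gross substitutes} if, whenever $\mathbf{p}\le\mathbf{p}'$ and $S\in D_{\mathbf{p}}(v)$, some bundle in $D_{\mathbf{p}'}(v)$ contains all items of $S$ whose price did not change. Multi-demand valuations are gross substitutes. The kind and the cap of each buyer are given, and a \emph{value query} returns $v_i(S)$ for a chosen bundle $S$.

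\vspace{0.1in}
\noindent\textbf{Known Results.}
The proof of Theorem~\ref{thm:main} relies on three facts. Let $W(X)$ be the optimal welfare when only the items of $X$ are available.

\begin{fact}[\cite{GS99}; see \cite{PL17} for algorithms]\label{fact:walras}
In a gross-substitutes market, the prices $p^*_e=W(M)-W(M\setminus\{e\})$ are Walrasian. In particular, every optimal allocation gives each buyer $i$ a bundle in $D_{\mathbf{p}^*}(v_i)$. An optimal allocation can be computed in polynomial time with value queries.
\end{fact}

\begin{fact}[\cite{FY03,Murota03}]\label{fact:exchange}
Let $v$ be gross substitutes, let $\mathbf{p}$ be a price vector, and let $k$ be an integer. Encode each $S\in D_{\mathbf{p}}(v)$ by its indicator vector, with one extra coordinate equal to $k-|S|$. If $x,y$ are encodings and $x(a)>y(a)$, then there is a coordinate $b$ with $x(b)<y(b)$ such that $x-\chi_a+\chi_b$ is an encoding.
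\end{fact}

Let $r:2^E\to\mathbb{Z}$ be monotone and submodular, with $r(\emptyset)=0$. An \emph{integer base} of $r$ is a vector $x\in\mathbb{Z}^E$ with $x(X)\le r(X)$ for all $X\subseteq E$ and $x(E)=r(E)$.

\begin{fact}[{\cite[Chapters 44--46]{Schrijver03}}]\label{fact:sum}
If $r_1,\ldots,r_n$ are such functions, then the integer bases of $\sum_j r_j$ are exactly the sums $\sum_j x_j$ with $x_j$ an integer base of $r_j$. Moreover, every submodular function has a unique largest minimizer, which can be found in polynomial time.
\end{fact}

\section{From Orderings to Prices}\label{sec:reduction}

In this section we reduce Theorem~\ref{thm:main} to a statement about orderings, which is proved in Section~\ref{sec:order}. The following object records the ties that remain at Walrasian prices.

\begin{definition}[Tie Market]
A \emph{tie market} has a finite set $E$ of \emph{goods}, one of which is the \emph{root} $o$. It has a \emph{supply} $s\in\mathbb{Z}_{\ge0}^E$ with $s(e)\le1$ for all $e\ne o$. Each buyer $i$ has an integer \emph{demand} $k_i\ge0$ and a family of disjoint nonempty \emph{groups} $C\subseteq E$, whose union is denoted $N_i$. Each group has \emph{quota} $q_i(C)=1$, except that a group equal to $\{o\}$ may have any positive integer quota.

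A \emph{choice} of $i$ is a vector $x\in\mathbb{Z}^E_{\ge0}$ supported on $N_i$, with $x(E)=k_i$ and $x(C)\le q_i(C)$ for all her groups $C$. We require two conditions.
\begin{enumerate}
\item Each buyer is \emph{plain} (all her groups are singletons) or \emph{small} ($k_i\le2$), or both.
\item There is a \emph{clearing}, that is, a choice $x_i$ for each buyer such that $\sum_i x_i=s$.
\end{enumerate}
A choice is \emph{extendable} if it is part of some clearing.
\end{definition}

Fix an ordering of $E$. For each group $C$ of buyer $i$, write down the earliest good of $C$ exactly $q_i(C)$ times, and sort the resulting \emph{list} by the ordering. Its first $k_i$ entries form the \emph{greedy choice} $g_i$. The ordering is \emph{adequate} if the greedy choice of every buyer is extendable. Different buyers may use different clearings.

\begin{theorem}\label{thm:order}
Every tie market has an adequate ordering. One can be found in time polynomial in $|E|$, the number of buyers, and $\sum_ik_i$.
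\end{theorem}

Define
\[
r_i(X)=\min\Big\{k_i,\ \sum_{C:\,C\cap X\neq\emptyset}q_i(C)\Big\},
\]
where $C$ ranges over the groups of $i$. This function is monotone and submodular, and the choices of $i$ are exactly its integer bases. By the definition of the list,
\begin{equation}\label{eq:prefix}
g_i(X)=r_i(X)\qquad\text{for every prefix $X$ of the ordering.}
\end{equation}
Let $\pi(e)\in\{1,\ldots,|E|\}$ be the position of $e$, and let $X_t$ be the prefix of length $t$. Every choice $x$ of $i$ satisfies $\sum_e\pi(e)x(e)=|E|k_i-\sum_{t<|E|}x(X_t)$. So by \eqref{eq:prefix}, $g_i$ is the unique choice that minimizes $\sum_e\pi(e)x(e)$.

The next lemma says that our valuations give rise to buyers of this form. The root is a dummy good that stands for an unused part of a buyer's cap. The proof is in Appendix~\ref{app:demand}.

\begin{lemma}\label{lem:demand}
Let $v$ be multi-demand, or gross substitutes with cap two, and let $\mathbf{p}$ be strictly positive prices on $M\neq\emptyset$. In polynomial time one can compute a set $F\subseteq M$, a number $0<\Delta\le\min_e p_e$, and a plain or small buyer on $E=M\cup\{o\}$, with demand at most $\max\{m,2\}$ and groups disjoint from $F$, such that:
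\begin{enumerate}
\item The map $x\mapsto S(x):=F\cup\{e\in M:x(e)=1\}$ is a bijection from her choices to $D_{\mathbf{p}}(v)$.
\item The utility of every bundle outside $D_{\mathbf{p}}(v)$ is at least $\Delta$ below the maximum.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:order}]
As long as some item can be deleted without lowering the optimal welfare, delete it. Give the deleted items a price larger than every buyer's value for the whole original item set, so that no demanded bundle contains them. It suffices to price the remaining items, which we again call $M$. We may assume that $M\ne\emptyset$. Now every optimal allocation allocates all of $M$, and the prices $\mathbf{p}^*$ of Fact~\ref{fact:walras} are strictly positive.

Apply Lemma~\ref{lem:demand} to each $v_i$ at $\mathbf{p}^*$. Let $S_i$ be the resulting bijections, and let $\Delta$ be the least of the resulting numbers. Compute an optimal allocation. By Fact~\ref{fact:walras} it has the form $(S_i(x_i^*))_i$ for some choices $x_i^*$. Setting $s=\sum_ix_i^*$ gives a tie market.

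For any clearing $(x_i)_i$, each item lies in as many of the bundles $S_i(x_i)$ as of the bundles $S_i(x_i^*)$, namely in exactly one. Both partitions give every buyer her maximum utility at $\mathbf{p}^*$, and they have the same total price. Hence they have the same welfare. So every clearing corresponds to an optimal allocation.

Take an adequate ordering with positions $\pi$, and set
\[
p_e=p_e^*+\varepsilon\big(\pi(e)-\pi(o)\big)\quad(e\in M),\qquad \varepsilon=\frac{\Delta}{3m^2}.
\]
The price of any bundle changes by at most $\Delta/3$. Thus $\mathbf{p}$ is positive, and $D_{\mathbf{p}}(v_i)\subseteq D_{\mathbf{p}^*}(v_i)$. Up to a term that does not depend on $x$, the price of $S_i(x)$ changes by
\[
\varepsilon\sum_{e\in E}\big(\pi(e)-\pi(o)\big)x(e)=\varepsilon\sum_{e\in E}\pi(e)x(e)-\varepsilon\pi(o)k_i .
\]
Therefore $S_i(g_i)$ is the only bundle that $i$ demands at $\mathbf{p}$. Since $g_i$ is extendable, some optimal allocation gives her this bundle. All steps take polynomial time.
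\end{proof}

\section{Adequate Orderings for Any Number of Buyers}\label{sec:order}

We now prove Theorem~\ref{thm:order}. We first describe the obstacles to extending a choice. We then give three ways to shrink a tie market, and finally show that one of them always applies.

\subsection{Tools}

\noindent\textbf{Slack and Capacity.}
Let $\ell_i(X)=k_i-r_i(E\setminus X)$. This is the least value of $x(X)$ over the choices of $i$, since by \eqref{eq:prefix} it is attained when $X$ is ordered last. The function $\ell_i$ is nonnegative, monotone and supermodular, and it depends only on $X\cap N_i$. We say that $i$ \emph{needs} $X$ if $\ell_i(X)>0$.

Taking complements in Fact~\ref{fact:sum} gives a Hall-type condition. Let $J$ be a set of buyers, each having at least one choice. An integer vector $t$ is a sum of choices, one for each $j\in J$, if and only if
\begin{equation}\label{eq:hall}
t(X)\ge\sum_{j\in J}\ell_j(X)\quad\text{for all $X\subseteq E$, with equality for $X=E$.}
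\end{equation}
Define the \emph{slack} of $X$, and its \emph{capacity} for buyer $i$, by
\[
\sigma(X)=s(X)-\sum_j\ell_j(X),\qquad c_i(X)=s(X)-\sum_{j\ne i}\ell_j(X)=\sigma(X)+\ell_i(X).
\]
Both functions are submodular. As a clearing exists, $c_i\ge\sigma\ge0$ and $c_i(E)=k_i$.

\vspace{0.1in}
\noindent\textbf{Bottlenecks.}
A set $R$ is \emph{closed} for $i$ if $c_i(Y)>c_i(R)$ for all $Y\supsetneq R$. The \emph{closure} $\cl_i(X)$ is the largest minimizer of $c_i$ among the supersets of $X$. It is closed, and it can be computed in polynomial time. It is also contained in every closed set $R\supseteq X$. Indeed, for $Z=\cl_i(X)$ we have $c_i(Z\cap R)\ge c_i(Z)$, so submodularity gives $c_i(Z\cup R)\le c_i(R)$.

\begin{definition}[Bottleneck]
A set $X$ is \emph{dangerous} for $i$ if $c_i(X)<r_i(X)$. A \emph{bottleneck} of $i$ is a set that is both dangerous and closed for $i$.
\end{definition}

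Taking the closure does not increase $c_i$ and does not decrease $r_i$. Hence the closure of a dangerous set is a bottleneck.

\begin{lemma}\label{lem:extend}
A choice $x$ of buyer $i$ is extendable if and only if $x(R)\le c_i(R)$ for every bottleneck $R$ of $i$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:hall} to $s-x$ and the other buyers. It shows that $x$ is extendable if and only if $x(X)\le c_i(X)$ for all $X$. If $x(X)>c_i(X)$, then $X$ is dangerous, and the bottleneck $R=\cl_i(X)$ satisfies $x(R)\ge x(X)>c_i(X)\ge c_i(R)$.
\end{proof}

A tie market is \emph{connected} if $|E|\ge2$ and $\sigma(X)\ge1$ whenever $\emptyset\ne X\ne E$. In that case $s(e)\ge\sigma(\{e\})\ge1$ for every good, so $s(e)=1$ for all $e\ne o$.

\begin{lemma}\label{lem:small}
In a connected tie market, let $R$ be a bottleneck of a small buyer $i$. Then:
\begin{enumerate}
\item $k_i=r_i(R)=2$, $c_i(R)=\sigma(R)=1$ and $\ell_i(R)=0$.
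\item Every set $Y$ that meets $R$ and has $c_i(Y)=1$ is contained in $R$.
\item $R=\cl_i(\{e\})$ for every $e\in R$.
\end{enumerate}
In particular, the bottlenecks of $i$ are pairwise disjoint and can be listed in polynomial time.
\end{lemma}

\begin{proof}
Neither $\emptyset$ nor $E$ is dangerous. Thus $1\le\sigma(R)\le c_i(R)<r_i(R)\le k_i\le2$, which gives part 1. Every nonempty subset of $R$ has capacity at least $1$. In part 2, submodularity therefore gives $c_i(Y\cup R)\le1$, and so $Y\subseteq R$ because $R$ is closed. In part 3, $\cl_i(\{e\})$ is a closed subset of $R$ with capacity at least $c_i(R)$, so it equals $R$.
\end{proof}

For a plain buyer $w$, let $q_w(X)$ be the total quota of her groups inside $X$. Then $r_w(X)=\min\{k_w,q_w(X)\}$ and $\ell_w(X)=\max\{0,k_w-q_w(E\setminus X)\}$. Consequently,
\begin{equation}\label{eq:linear}
\ell_w(X\cup Y)=\ell_w(X)+q_w(Y\setminus X)\qquad\text{whenever $w$ needs $X$.}
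\end{equation}

\begin{lemma}\label{lem:need}
In a connected tie market, the following hold for every buyer $i$.
\begin{enumerate}
\item If $Y$ is dangerous for $i$ and $o\notin Y$, then some buyer $w\ne i$ needs $Y$ and satisfies $N_w\cap N_i\cap Y\ne\emptyset$.
\item If $R$ is closed for $i$ and a plain buyer $w\ne i$ needs $R$, then $N_w\setminus\{o\}\subseteq R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If part 1 fails, then $\ell_w(Y\setminus N_i)=\ell_w(Y)$ for all $w\ne i$. Since $o\notin Y$, we have $s(Y\cap N_i)=|Y\cap N_i|\ge r_i(Y)$. Hence $c_i(Y\setminus N_i)\le c_i(Y)-r_i(Y)<0$, a contradiction.

For part 2, suppose that $e\in N_w\setminus R$ and $e\neq o$. Adding $e$ to $R$ raises $s$ by $1$, raises $\ell_w$ by $1$ according to \eqref{eq:linear}, and lowers no other $\ell_j$. So $c_i$ does not increase, although $R$ is closed.
\end{proof}

The last tool lets us cut a dangerous set of one buyer down to a closed set of another.

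\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $Z$ be closed for $i$, and let $w\ne i$ be a plain buyer who needs $Z$. Then every $Y\not\subseteq Z$ satisfies
\begin{equation}\label{eq:uncross}
c_w(Y\cap Z)\le c_w(Y)-q_w(Y\setminus Z)+\ell_i(Y)-1 .
\end{equation}
Consequently, if a set $Y$ is dangerous for $w$ and $\ell_i(Y)\le1$, then $Y\cap Z$ is dangerous for $w$.
\end{lemma}

\begin{proof}
The function $\phi=s-\sum_{j\ne i,w}\ell_j$ is submodular, and $\phi=c_i+\ell_w=c_w+\ell_i$. Since $Z$ is closed for $i$, equation \eqref{eq:linear} gives $\phi(Y\cup Z)-\phi(Z)\ge1+q_w(Y\setminus Z)$. Therefore
\[
c_w(Y\cap Z)\le\phi(Y\cap Z)\le\phi(Y)+\phi(Z)-\phi(Y\cup Z)\le c_w(Y)+\ell_i(Y)-1-q_w(Y\setminus Z).
\]
The consequence is trivial if $Y\subseteq Z$. Otherwise it follows from \eqref{eq:uncross}, because $r_w(Y\cap Z)\ge r_w(Y)-q_w(Y\setminus Z)$.
\end{proof}

\subsection{Three Reductions}

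The \emph{size} of a tie market is $|E|+\sum_ik_i$. In each of the next three lemmas, building the smaller markets and converting their orderings take polynomial time. Plain buyers stay plain, and small buyers stay small.

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $\sigma(R)=0$ and $\emptyset\ne R\ne E$, and let $X=E\setminus R$. There are tie markets on $X$ and on $R$, whose sizes add up to the original size, such that an adequate ordering of the first followed by an adequate ordering of the second is adequate.
\end{lemma}

\begin{proof}
On $X$, give buyer $i$ the demand $r_i(X)$, and as groups the nonempty sets $C\cap X$ with quotas $q_i(C)$. On $R$, give her the demand $\ell_i(R)$ and those of her groups that are contained in $R$, with their quotas. Restrict the supply to each part. In the part that does not contain $o$, any good may serve as the root.

Take a clearing $(x_i)_i$. As $\sigma(R)=0$, we have $x_i(R)=\ell_i(R)$ and $x_i(X)=r_i(X)$ for all $i$. If $x_i(R)>0$, then $r_i(X)<k_i$, so $x_i$ fills inside $X$ the quota of every group that meets $X$. Its units in $R$ thus lie in groups contained in $R$. Hence the clearing restricts to a clearing of each part.

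Conversely, a choice on $X$ and a choice on $R$ use different groups, so together they form an original choice. Clearings of the parts therefore combine to an original clearing. Finally, when $X$ precedes $R$, a buyer's list is her list on $X$ followed by her list on $R$. By \eqref{eq:prefix}, her greedy choice is the combination of her two greedy choices, and so it is extendable.
\end{proof}

\begin{definition}[Anchor]
An \emph{anchor} of a buyer $i$ with $k_i\ge1$ is a good $e\in N_i$ that belongs to every bottleneck of $i$.
\end{definition}

\begin{lemma}[Anchoring]\label{lem:anchor}
In a connected tie market, let $e$ be an anchor of $i$. Lower each of $s(e)$, $k_i$ and the quota of her group containing $e$ by one, deleting this group if its quota becomes zero. The result is a tie market, and each of its adequate orderings is adequate for the original market.
\end{lemma}

\begin{proof}
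We mark objects of the new market by primes. The new choices of $i$ are the vectors $x-\chi_e$, where $x$ is an original choice with $x(e)\ge1$. An original choice with $x(e)=0$ can be made to use $e$ by moving one unit: take the unit from the group of $e$ if that group is used, and from anywhere otherwise. So $i$ still has a choice, and $\ell_i'(X)+\chi_e(X)\le\ell_i(X)+1$ for all $X$. It follows that $\sigma'(X)\ge\sigma(X)-1\ge0$ whenever $\emptyset\ne X\ne E$. Also $\sigma'(\emptyset)=\sigma'(E)=0$. By \eqref{eq:hall}, the new market has a clearing.

Adding $\chi_e$ to the choice of $i$ turns any new clearing into an original one. Hence, under an ordering that is adequate for the new market, $g_j=g_j'$ is extendable in the original market for all $j\ne i$, and so is $g_i'+\chi_e$.

The new list of $i$ is her original list with one entry deleted. Its first $k_i-1$ entries are therefore among the first $k_i$ original entries, so $g_i=g_i'+\chi_f$ for some good $f$. Every original bottleneck $R$ of $i$ contains $e$, and thus
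\[
g_i(R)\le g_i'(R)+1=(g_i'+\chi_e)(R)\le c_i(R).
\]
By Lemma~\ref{lem:extend}, $g_i$ is extendable.
\end{proof}

\begin{lemma}[Sliding]\label{lem:slide}
In a connected tie market, let $i$ be a small buyer with exactly two bottlenecks. Then $i$ has an extendable choice $x$ with the following property. Any adequate ordering for the other buyers with supply $s-x$ can be converted into an adequate ordering for the original market.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small}, $k_i=2$ and the bottlenecks $R_1,R_2$ are disjoint, with $r_i(R_t)=2$ and $c_i(R_t)=1$ for $t=1,2$. One of them avoids $o$, so it meets two different groups of $i$. The other meets at least one group. Hence $i$ has a choice $x$ with $x(R_1)=x(R_2)=1$. It is extendable by Lemma~\ref{lem:extend}, so the other buyers and the supply $s-x$ form a tie market.

Take an adequate ordering of that market. For $t=1,2$ we have $(s-x)(R_t)=\sum_{j\ne i}\ell_j(R_t)$. So in each of its clearings, every buyer $j$ takes exactly $\ell_j(R_t)$ units from $R_t$. In particular,
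\begin{equation}\label{eq:atmin}
g_j(R_t)=\ell_j(R_t)\qquad(j\ne i,\ t=1,2).
\end{equation}
These choices $g_j$ are also extendable in the original market, by giving $x$ to $i$. If $g_i$ is extendable, we are done. Otherwise we may assume, by Lemma~\ref{lem:extend}, that $g_i(R_1)=2$.

Repeatedly swap two adjacent goods $a,b$, where $a\in R_1$ comes immediately before $b\notin R_1$. After at most $|E|^2$ swaps the set $R_1$ comes last, and then $g_i(R_1)=\ell_i(R_1)=0$.

Consider the effect of one swap on any buyer $j$, and let $X$ be the prefix before $a$. By \eqref{eq:prefix}, only the coordinates $a$ and $b$ of $g_j$ can change, and their sum is preserved. The coordinate $a$ changes from $r_j(X\cup\{a\})-r_j(X)$ to $r_j(X\cup\{a,b\})-r_j(X\cup\{b\})$, so by submodularity it does not grow. At least one of $a,b$ is not the root, and that coordinate is always $0$ or $1$. Thus the swap either leaves $g_j$ unchanged, or moves exactly one unit out of $R_1$.

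For $j\ne i$, the second option is excluded by \eqref{eq:atmin}, so $g_j$ never changes. For buyer $i$, the value $g_i(R_1)$ falls from $2$ to $0$ in unit steps. Stop when it equals $1$. Then $g_i(R_2)\le1$ as well, and $g_i$ is extendable by Lemma~\ref{lem:extend}.
\end{proof}

\noindent\textbf{[Running Example]}
At the uniform price $1/2$, each buyer has demand $2$ and her groups are her two pairs. No dummy good is needed, and any item can be the root. Remove buyer 1 and reserve $\{a,d\}$ for her. The ordering $b,c,d,e,f,a$ is adequate for buyers 2 and 3, who choose $\{b,e\}$ and $\{c,f\}$. Buyer 1 would choose $\{b,d\}$, which overfills the bottleneck $\{b,c,d\}$. One swap gives $b,c,e,d,f,a$. Now she chooses $\{b,e\}$, which is extendable, and the other two choices are as before.

\subsection{The Ordering Algorithm}

Algorithm~\ref{alg} applies the reductions recursively. The main point to prove is that its last step can always be carried out.

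\vspace{5pt}
\begin{algorithm}[H]
\caption{Computing an adequate ordering.}\label{alg}
\KwIn{A tie market.}
\KwOut{An adequate ordering of its goods.}
Delete all buyers with demand $0$. If $|E|=1$, return the only ordering.\\
If $\sigma(R)=0$ for some $\emptyset\ne R\ne E$, recurse on the two markets of Lemma~\ref{lem:split} and return the concatenation.\label{step:split}\\
If a small buyer has at most one bottleneck, take an anchor of hers, recurse as in Lemma~\ref{lem:anchor}, and return the result.\label{step:one}\\
If a small buyer has exactly two bottlenecks, recurse and slide as in Lemma~\ref{lem:slide}, and return the result.\label{step:two}\\
Otherwise, find an anchor by Lemma~\ref{lem:key}, recurse as in Lemma~\ref{lem:anchor}, and return the result.\label{step:key}
\end{algorithm}
\vspace{5pt}

\begin{lemma}\label{lem:key}
Consider a connected tie market in which all demands are positive and every small buyer has at least three bottlenecks. Then some plain buyer has an anchor, and such a buyer and anchor can be found in polynomial time.
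\end{lemma}

\begin{proof}
\textbf{Step 1: a region needed only by plain buyers.}
We find a set $U\subseteq E\setminus\{o\}$, a set $J$ of plain buyers, a buyer $h_0\in J$ and a good $e_0\in N_{h_0}$ such that:
\begin{itemize}
\item[(A)] Every buyer who needs $U$ belongs to $J$.
\item[(B)] If $Q$ is dangerous for $h\in J$ and $e_0\notin Q$, then $Q\cap U$ is dangerous for $h$.
\end{itemize}

If there are no small buyers, let $J$ consist of all buyers, and take $U=E\setminus\{o\}$ and $e_0=o$. Some buyer $h_0$ has $o\in N_{h_0}$, because $s(o)\ge1$ and a clearing exists. Both properties are then immediate.

Otherwise, some bottleneck of a small buyer avoids $o$, since each small buyer has three disjoint ones. Among all bottlenecks of small buyers that avoid $o$, let $U$ have minimum cardinality, and let $i$ be a small buyer whose bottleneck it is. We claim that no small buyer needs $U$.

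Suppose that a small buyer $j$ does, and let $Q_1,Q_2,Q_3$ be distinct bottlenecks of $j$. By Lemma~\ref{lem:small} they are disjoint, and $r_j(Q_t)=2>r_j(E\setminus U)$. So each of them meets $U$. A choice of $i$ has only two units, and hence $i$ does not need all three sets; say $\ell_i(Q_1)=0$. Then $c_i(Q_1)=\sigma(Q_1)=1$, and Lemma~\ref{lem:small}(2) gives $Q_1\subseteq U$. The inclusion is strict because $Q_2$ meets $U$. This contradicts the choice of $U$, and proves the claim.

Let $J$ be the set of buyers who need $U$. They are plain and different from $i$, and (A) holds. Lemma~\ref{lem:need}(1) provides $h_0\in J$ and $e_0\in N_{h_0}\cap N_i\cap U$. If $e_0\notin Q$, then $r_i(E\setminus Q)\ge1$, that is, $\ell_i(Q)\le1$. So (B) follows from Lemma~\ref{lem:uncross} with $Z=U$ and $w=h$.

\vspace{0.1in}
\noindent\textbf{Step 2: a short list of candidate sets.}
For distinct $h,w\in J$, define
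\[
Z_{h,w}=\cl_h(N_w\cap U).
\]
Call the pair $(h,w)$ \emph{active} if $w$ needs $U$, $N_h\cap N_w\cap U\ne\emptyset$, and $e_0\notin Z_{h,w}$. We show:
\begin{itemize}
\item[(C)] If $Q$ is a bottleneck of $h\in J$ and $e_0\notin Q$, then $Z_{h,w}\subseteq Q$ for some active pair $(h,w)$.
\end{itemize}
By (B), the set $Q\cap U$ is dangerous for $h$, and it avoids $o$. By Lemma~\ref{lem:need}(1), some $w\ne h$ needs $Q\cap U$ and satisfies $N_h\cap N_w\cap U\ne\emptyset$. This buyer needs both $U$ and $Q$. Hence $w\in J$ by (A), and $N_w\cap U\subseteq Q$ by Lemma~\ref{lem:need}(2). Since $Q$ is closed for $h$, it contains $Z_{h,w}$. In particular $e_0\notin Z_{h,w}$, which proves (C).

\vspace{0.1in}
\noindent\textbf{Step 3: the anchor.}
If there is no active pair, then by (C) every bottleneck of $h_0$ contains $e_0$. So $e_0$ is an anchor of $h_0$.

Otherwise, choose an active pair $(h,w)$ for which $Z=Z_{h,w}$ has minimum cardinality. Choose any $e\in N_h\cap N_w\cap U$. Since $Z\supseteq N_w\cap U$, we have $e\in Z$, and $w$ needs $Z$. We show that $e$ is an anchor of $w$.

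Suppose that a bottleneck $Q$ of $w$ avoids $e$. The buyer $h$ is plain and $e\in N_h\setminus\{o\}$, so Lemma~\ref{lem:need}(2) implies $\ell_h(Q)=0$. As $Z$ is closed for $h$, Lemma~\ref{lem:uncross} shows that $Q\cap Z$ is dangerous for $w$. Thus $Q'=\cl_w(Q\cap Z)$ is a bottleneck of $w$. It is contained in the closed set $Q$, so $\ell_h(Q')=0$ and $Q'\cap Z=Q\cap Z$.

If $Q'\not\subseteq Z$, then \eqref{eq:uncross} with $Y=Q'$ gives $c_w(Q\cap Z)<c_w(Q')$, contrary to the definition of the closure. Hence $Q'\subseteq Z\setminus\{e\}$, and in particular $e_0\notin Q'$. By (C), applied to $w$ and $Q'$, some active pair $(w,w')$ satisfies $Z_{w,w'}\subseteq Q'\subsetneq Z$. This contradicts the choice of $Z$.

Finding the anchor requires only the bottlenecks of the small buyers and one closure for each ordered pair in $J$. This takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
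We show that Algorithm~\ref{alg} is correct, by induction on the size. Buyers with demand $0$ have only the zero choice, so deleting them changes nothing. If $|E|=1$, each buyer has a single choice, and it is extendable because a clearing exists.

If the algorithm gets past step~\ref{step:split}, then the market is connected. The buyer in step~\ref{step:one} has an anchor: any good of $N_i$ if she has no bottleneck, and any good of $N_i\cap R$ if $R$ is her only bottleneck. The latter set is nonempty because $r_i(R)=2$. If neither step~\ref{step:one} nor step~\ref{step:two} applies, then the assumptions of Lemma~\ref{lem:key} hold, so step~\ref{step:key} finds an anchor. Every recursive call is on a smaller tie market. By Lemmas~\ref{lem:split}, \ref{lem:anchor} and~\ref{lem:slide}, the output is adequate.

Splitting divides the size between two calls, and the other reductions make one call of smaller size. A market of size $\mu$ therefore leads to at most $2\mu-1$ calls. For the test in step~\ref{step:split}, minimize $\sigma$ over the sets that contain $a$ and avoid $b$, for each pair of distinct goods $a,b$. The rest of the work in a call is polynomial by the lemmas above.
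\end{proof}

\begin{thebibliography}{99}

\bibitem{BBS23}
K.~B\'erczi, E.~R. B\'erczi-Kov\'acs and E.~Sz\"ogi.
A dual approach for dynamic pricing in multidemand markets.
\emph{SIAM Journal on Discrete Mathematics} 37(3):1771--1787, 2023.

\bibitem{BCGG25}
K.~B\'erczi, L.~Codazzi, J.~Golak and A.~Grigoriev.
Envy-free dynamic pricing schemes.
\emph{Operations Research} 73(6):3278--3293, 2025.

\bibitem{BKK21}
K.~B\'erczi, N.~Kakimura and Y.~Kobayashi.
Market pricing for matroid rank valuations.
\emph{SIAM Journal on Discrete Mathematics} 35(4), 2021. arXiv:2007.08759.

\bibitem{BEF20}
B.~Berger, A.~Eden and M.~Feldman.
On the power and limits of dynamic pricing in combinatorial markets.
In \emph{WINE}, 2020. arXiv:2002.06863.

\bibitem{CEFF16}
V.~Cohen-Addad, A.~Eden, M.~Feldman and A.~Fiat.
The invisible hand of dynamic market pricing.
In \emph{EC}, 2016. arXiv:1511.05646.

\bibitem{EFRS20}
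T.~Ezra, M.~Feldman, T.~Roughgarden and W.~Suksompong.
Pricing multi-unit markets.
\emph{ACM Transactions on Economics and Computation} 7(4), 2020.

\bibitem{FGL15}
M.~Feldman, N.~Gravin and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{SODA}, 2015.

\bibitem{FY03}
S.~Fujishige and Z.~Yang.
A note on Kelso and Crawford's gross substitutes condition.
\emph{Mathematics of Operations Research} 28(3):463--469, 2003.

\bibitem{GS99}
F.~Gul and E.~Stacchetti.
Walrasian equilibrium with gross substitutes.
\emph{Journal of Economic Theory} 87:95--124, 1999.

\bibitem{HMRRV16}
J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth and R.~Vohra.
Do prices coordinate markets?
In \emph{STOC}, 2016.

\bibitem{KC82}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica} 50(6):1483--1504, 1982.

\bibitem{Murota03}
K.~Murota.
\emph{Discrete Convex Analysis}. SIAM, 2003.

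\bibitem{PL17}
R.~Paes Leme.
Gross substitutability: An algorithmic survey.
\emph{Games and Economic Behavior} 106:294--316, 2017.

\bibitem{PX22}
K.~Pashkovich and X.~Xie.
A two-step approach to optimal dynamic pricing in multi-demand combinatorial markets.
arXiv:2201.12869, 2022.

\bibitem{Schrijver03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:demand}}\label{app:demand}

\begin{proof}
Let $p_{\min}=\min_ep_e>0$. For both kinds of valuation, a bundle larger than the cap has a proper subset of the same value. Its utility is therefore at least $p_{\min}$ below the maximum. It remains to consider bundles within the cap.

\vspace{0.1in}
\noindent\textbf{Multi-demand valuations.}
We may assume that the cap $k$ is at most $m$. Put $a_e=v(\{e\})-p_e$. Let $\theta$ be the maximum of $0$ and the $k$-th largest of the numbers $a_e$, and let $F=\{e:a_e>\theta\}$. Then $|F|<k$. For $|S|\le k$, the utility of $S$ falls short of $\theta k+\sum_{e\in F}(a_e-\theta)$ by exactly
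\begin{equation}\label{eq:short}
\sum_{e\in F\setminus S}(a_e-\theta)+\sum_{e\in S\setminus F}(\theta-a_e)+\theta\,(k-|S|).
\end{equation}
All terms are nonnegative. They all vanish if and only if $F\subseteq S$, every $e\in S\setminus F$ has $a_e=\theta$, and either $|S|=k$ or $\theta=0$. Such bundles exist by the choice of $\theta$, so they are precisely the demanded bundles.

Take the plain buyer with demand $k-|F|$ and a group $\{e\}$ for each item with $a_e=\theta$. If $\theta=0$, add the group $\{o\}$ with quota $k-|F|$. This gives part 1. Let $\Delta$ be the minimum of $p_{\min}$ and all positive differences between members of $\{0\}\cup\{a_e:e\in M\}$. Every nonzero term of \eqref{eq:short} is at least $\Delta$, which gives part 2.

\vspace{0.1in}
\noindent\textbf{Gross-substitutes valuations with cap two.}
Query all bundles of size at most two. This determines $D_{\mathbf{p}}(v)$. Let $\Delta$ be the minimum of $p_{\min}$ and the positive amounts by which these bundles fall short of the maximum utility. Then part 2 holds.

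Let $F=\emptyset$, and let the demand be $2$. Encode the demanded bundles as in Fact~\ref{fact:exchange}, with $k=2$ and with $o$ as the extra coordinate. Each encoding has the form $\chi_a+\chi_b$, which we abbreviate to $ab$. Here $a=b$ is possible only for the root. Let $N$ be the set of goods that occur in some encoding. We claim:
\begin{equation}\label{eq:multipartite}
\text{if $ab$ is an encoding and $c\in N\setminus\{a,b\}$, then $ca$ or $cb$ is an encoding.}
\end{equation}
To see this, take an encoding $cd$. If $d\in\{a,b\}$, we are done. Otherwise apply Fact~\ref{fact:exchange} to $x=cd$, $y=ab$ and the coordinate $d$.

For $a,b\in N$, write $a\approx b$ if $a=b$ or $ab$ is not an encoding. By \eqref{eq:multipartite} this relation is transitive, and hence an equivalence relation. Take its classes as the groups. If $oo$ is an encoding, then \eqref{eq:multipartite} shows that $\{o\}$ is a class, and we give it quota $2$. All other quotas are $1$. The choices of this small buyer are the pairs of goods from different classes, together with $oo$ when it is an encoding. These are exactly the encodings, which proves part 1.
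\end{proof}

\end{document}
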